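\documentclass[11pt]{article}
\usepackage[a4paper, total={6in, 8.5in}]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage[colorlinks=true, citecolor=blue]{hyperref}

\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\Qi}{\mathbb{Q}(\mathrm{i})}
\newcommand{\mL}{\mathcal{L}}
\newcommand{\ab}{\mathbf{a}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\gb}{\mathbf{g}}
\newcommand{\ub}{\mathbf{u}}
\newcommand{\xb}{\mathbf{x}}
\newcommand{\yb}{\mathbf{y}}
\newcommand{\Id}{\mathrm{Id}}
\DeclareMathOperator{\rank}{rank}
\algrenewcommand\algorithmicrequire{\textbf{Input:}}
\algrenewcommand\algorithmicensure{\textbf{Output:}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
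\theoremstyle{definition}
\newtheorem{example}{Example}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\begin{document}
\title{Computing the Polynomial Loop Invariants in a Finite-Dimensional Space: An Elementary Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A polynomial invariant of a loop is a polynomial that vanishes at every state the loop can reach. We consider nondeterministic branching loops whose updates and inequation guards are polynomials with rational coefficients. Bayarmagnai, Mohammadi and Pr\'ebet proved that the invariants in the span of finitely many given rational polynomials are described by the kernel of one computable polynomial matrix, evaluated at the initial value. For single-path loops, they also bounded the arithmetic cost in terms of the number of iterations of their algorithm.

We give a short proof of this theorem, including the cost bound. It needs only Hilbert's basis theorem, elementary calculus and linear algebra. Gr\"obner bases, the Nullstellensatz and the effective Nullstellensatz are not used: the stopping test becomes a comparison of the ranks of two constant matrices. The output and the number of iterations are unchanged. For $n$ program variables and $m$ given polynomials, the exponent in the cost bound drops from $O(n^2+m^2)$ to $O(n^2+nm)$.
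\end{abstract}

\section{Introduction}

An invariant of a loop is a relation among the program variables that is true whenever the guard is evaluated. Proofs of program correctness are built from such relations, so one would like to find them automatically. This paper is about invariants that are polynomial equations.

Let $\xb=(x_1,\dots,x_n)$ be the program variables, let $h\in\Q[\xb]$, and let $F=(F_1,\dots,F_k)$ be a list of polynomial maps $\C^n\to\C^n$ with rational coefficients. For $\ab\in\C^n$, we write $\mL(\ab,h,F)$ for the loop
\begin{center}
\fbox{\begin{minipage}{0.68\linewidth}
\begin{algorithmic}
\State $\xb\gets\ab$
\While{$h(\xb)\neq0$}
\State choose any $p\in\{1,\dots,k\}$ and set $\xb\gets F_p(\xb)$
\EndWhile
\end{algorithmic}
\end{minipage}}
\end{center}
Single-path loops are the case $k=1$. A guard $h_1\neq0,\dots,h_s\neq0$ is covered by taking $h=h_1\cdots h_s$, and a loop without a guard by taking $h=1$.

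\begin{definition}
A \emph{run of length $j$} from $\ab$ is a sequence $\ab=\ab_0,\dots,\ab_j$ such that $h(\ab_l)\neq0$ and $\ab_{l+1}\in\{F_1(\ab_l),\dots,F_k(\ab_l)\}$ for all $l<j$. A polynomial is an \emph{invariant} of $\mL(\ab,h,F)$ if it vanishes along every run from $\ab$. The invariants that lie in a subspace $E\subset\C[\xb]$ form a vector space, denoted by $I_{\mL(\ab,h,F),E}$.
\end{definition}

Throughout, $E$ is spanned by the entries of a row $\gb=(g_1,\dots,g_m)$ of polynomials in $\Q[\xb]$. Its elements are thus the products $\gb\bb$, with $\bb\in\C^m$ a column. The main result of Bayarmagnai, Mohammadi and Pr\'ebet \cite[Theorems 4.2 and 4.18]{BMP} is that one can compute a matrix $A$ over $\Q[\xb]$ such that
\begin{equation}\label{eq:main}
I_{\mL(\ab,h,F),E}=\{\gb\bb \mid \bb\in\ker A(\ab)\}\qquad\text{for every }\ab\in\C^n .
\end{equation}
For $k=1$, they bound the number of arithmetic operations in $\Q$ by
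\begin{equation}\label{eq:old}
\left(\max\{d_F,\,s\,d_h\}^N\cdot d\right)^{O(n^2+m^2)} .
\end{equation}
Here $d$, $d_F$ and $d_h$ bound the degrees of $\gb$, of $F$ and of $h_1,\dots,h_s$, and $N$ is the number of iterations of their algorithm.

\medskip
\noindent\textbf{Related works.}
The ideal of all invariants of a polynomial program is not computable in general \cite{HOPW}, which is why $E$ is fixed in advance. M\"uller-Olm and Seidl \cite{MS} treat invariants of a prescribed form by propagating a generic polynomial backwards through the program. Hilbert's basis theorem shows that the propagation stabilizes, and Gr\"obner bases detect when it does. The same scheme decides zeroness for polynomial automata \cite{BDSW} and for their recent generalizations \cite{Cle}. In \cite{BMP0,BMP}, varieties are compared instead of ideals. The loop is lifted to $\C^{n+m+1}$, and the Nullstellensatz turns stabilization into radical membership. The bound \eqref{eq:old} then rests on Koll\'ar's effective Nullstellensatz \cite{Kol}, for which see also \cite{Jel}. In all these proofs, the substantial machinery is in the stopping test.

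Our stopping test borrows from the critical point method of real algebraic geometry \cite{GV,Ren}. The idea of adding high powers of the variables to a polynomial, and reading limits of minimizers from eigenvalues, appears in Hanzon and Jibetean \cite{HJ} and in Jeronimo and Perrucci \cite{JP}. These are the closest precedents of Lemma~\ref{lem:roots}. Keeping an extreme coefficient of a perturbed determinant follows Canny \cite{Can}, and the pigeonhole argument on monomials goes back to Macaulay \cite{Mac}. We use these ideas, but none of the results of these papers.

\medskip
\noindent\textbf{Our contributions.}
We prove the theorem of \cite{BMP} without Gr\"obner bases or any form of the Nullstellensatz. Section~\ref{sec:kernels} writes the known propagation argument as one recursion on matrices, which handles guards and branches together. Section~\ref{sec:test} contains the simplification. If two consecutive matrices have different kernels at some point, then they do so on an explicit finite grid. Superfluous grid points are harmless, so a crude construction suffices, with one determinant per coordinate. A single rank comparison then checks the whole grid. Section~\ref{sec:generating} deduces \eqref{eq:main} and the cost bound, for the same $N$ and with exponent $O(n^2+nm)$ (Theorem~\ref{thm:main} and Remark~\ref{rem:compare}). It also gives a variant whose cost is polynomial in $m$ when $n$, $k$, $N$ and the degrees are fixed.

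\section{The kernel sequence}\label{sec:kernels}

Define matrices over $\Q[\xb]$ with $m$ columns by
\begin{equation}\label{eq:A}
A_0=\gb,\qquad
A_{j+1}=\begin{bmatrix}\gb\\ h\cdot(A_j\circ F_1)\\ \vdots\\ h\cdot(A_j\circ F_k)\end{bmatrix},
\end{equation}
and put $K_j(\ab)=\ker A_j(\ab)\subset\C^m$. By induction, every row of $A_j$ is a row of $A_{j+1}$. We write $K_j=K_{j+1}$ when these two kernels agree at every $\ab\in\C^n$.

\begin{proposition}\label{prop:kernels}
There is an index $N$ with $K_N=K_{N+1}$. For any such index, $A=A_N$ satisfies \eqref{eq:main}.
\end{proposition}

\begin{proof}
Let $\yb$ be a column of $m$ new variables, and let $J_j\subset\Q[\xb,\yb]$ be the ideal generated by the entries of $A_j\yb$. These ideals form an ascending chain, which is eventually constant by Hilbert's basis theorem. The zero set of $J_j$ is $\{(\ab,\bb)\mid\bb\in K_j(\ab)\}$, so $N$ exists.

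From \eqref{eq:A} we read
\begin{equation}\label{eq:K}
K_{j+1}(\ab)=
\begin{cases}
K_0(\ab)&\text{if }h(\ab)=0,\\
K_0(\ab)\cap\bigcap_{p=1}^kK_j(F_p(\ab))&\text{if }h(\ab)\neq0.
\end{cases}
\end{equation}
By induction on $j$, it follows that $\bb\in K_j(\ab)$ exactly when $\gb\bb$ vanishes along all runs of length at most $j$ from $\ab$. So $\gb\bb$ is an invariant exactly when $\bb\in\bigcap_jK_j(\ab)$. The rule \eqref{eq:K} that produces $K_{j+1}$ from $K_j$ does not depend on $j$. Hence $K_N=K_{N+1}$ forces $K_j=K_N$ for all $j\geq N$, and the intersection is $K_N(\ab)$.
\end{proof}

\begin{example}
Take $n=m=k=1$, $h=1$, $F_1(x)=x+1$ and $g_1=x^2-2$. The entries of $A_1$ are $x^2-2$ and $x^2+2x-1$. They have no common root, so $K_1=K_2$. The kernels $K_0(a)$ and $K_1(a)$ differ only at $a=\pm\sqrt2$. Thus a stopping test cannot rely on generic or rational sample points.
\end{example}

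\section{Testing equality of kernels}\label{sec:test}

We now show how to decide whether $K_j=K_{j+1}$. Costs count arithmetic operations and zero tests in $\Q$; an operation in $\Qi$ takes a bounded number of these. Polynomials are stored densely.

\subsection{A finite set of candidates}

\begin{lemma}\label{lem:roots}
Let $Q\in\Q[u_1,\dots,u_\nu]$ be nonnegative on $\R^\nu$ and of degree at most $q$, where $q\geq2$ is even. For each linear form $\ell(\ub)$ over $\Qi$, one can compute in $q^{O(\nu)}$ operations a nonzero polynomial $\chi_\ell\in\Qi[T]$ of degree $q^{O(\nu)}$, so that the following holds. If $Q$ has a real zero, then it has a real zero $\ub^*$ with $\chi_\ell(\ell(\ub^*))=0$ for all $\ell$.
\end{lemma}

\begin{proof}
Put $B=(u_1^{q+2}+\dots+u_\nu^{q+2})/(q+2)$. For $t>0$, the critical points of $B+tQ$ satisfy
\begin{equation}\label{eq:crit}
u_l^{q+1}=-t\,\partial_lQ(\ub)\qquad(1\leq l\leq\nu).
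\end{equation}
Let $v$ be the column of all monomials in $\ub$ of degree at most $\nu q$. Its length is $L=\binom{\nu q+\nu}{\nu}\leq(3q+3)^\nu$. Every monomial of degree $\nu q+1$ is divisible by some $u_l^{q+1}$, and replacing one such factor by $-t\,\partial_lQ$ lowers its degree in $\ub$. Make this replacement once in each monomial of degree $\nu q+1$ that occurs in $\ell v$. This gives constant $L\times L$ matrices $M$ and $M'$ over $\Qi$ with
\[
\ell(\ub)\,v(\ub)=(M+tM')\,v(\ub)\qquad\text{whenever \eqref{eq:crit} holds.}
\]
One entry of $v$ is $1$, so $\ell(\ub)$ is then an eigenvalue of $M+tM'$. The characteristic polynomial of this matrix is monic in $T$, hence nonzero. Define $\chi_\ell\neq0$ as its leading coefficient with respect to $t$:
\[
P(T,t)=\det(T\,\Id-M-tM')=\chi_\ell(T)\,t^r+(\text{terms of lower degree in }t).
\]
Since $\deg P\leq L$, we can interpolate $P$ from $(L+1)^2$ determinants of constant matrices. This gives the degree and cost bounds.

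Suppose now that $Q(\ub_0)=0$ with $\ub_0\in\R^\nu$. For $t=1,2,\dots$, the function $B+tQ\geq B$ tends to $+\infty$ at infinity, so it has a minimizer $\ub_t\in\R^\nu$, and
\[
B(\ub_t)+tQ(\ub_t)\leq B(\ub_0).
\]
Both terms on the left are nonnegative. Therefore the $\ub_t$ are bounded and $Q(\ub_t)\to0$, and a subsequence converges to a real zero $\ub^*$ of $Q$. Each $\ub_t$ satisfies \eqref{eq:crit}, so
\[
0=t^{-r}P(\ell(\ub_t),t)=\chi_\ell(\ell(\ub_t))+O(1/t).
\]
Passing to the limit along the subsequence gives $\chi_\ell(\ell(\ub^*))=0$.
\end{proof}

\begin{example}
Let $Q=(u^2-2)^2$, $q=4$ and $\ell=u$. Then \eqref{eq:crit} reads $u^5=-4tu(u^2-2)$, so $P=T^5+4tT(T^2-2)$ and $\chi_\ell=4T(T^2-2)$. The root $0$ is superfluous, and we never need to recognize it as such.
\end{example}

\subsection{Algorithm for comparing kernels}

In Algorithm~\ref{alg:same}, the variables $\ub$ are the $2(n+m)$ real and imaginary parts of $\xb$ and $\yb$. In particular, each $x_l$ is a linear form in $\ub$ over $\Qi$. The norm is the Hermitian one. For commuting square matrices $C=(C_1,\dots,C_n)$, we write $A(C)$ for the block matrix obtained by evaluating each entry of $A$ at $C$.

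\begin{algorithm}[H]
\caption{\textsf{SameKernel}}\label{alg:same}
\begin{algorithmic}[1]
\Require Matrices $A,A'$ over $\Q[\xb]$ with $m$ columns, each row of $A$ being a row of $A'$.
\Ensure \texttt{True} if and only if $\ker A(\ab)=\ker A'(\ab)$ for all $\ab\in\C^n$.
\State\label{step:Q} $Q(\ub)\gets\|A(\xb)\yb\|^2+\big(\|A'(\xb)\yb\|^2-1\big)^2$;
\State\label{step:chi} for $1\leq l\leq n$, let $\pi_l$ be the monic squarefree part of $\chi_{x_l}$, given by Lemma~\ref{lem:roots} for $Q$;
\State\label{step:empty} \textbf{if} some $\pi_l$ equals $1$ \textbf{then return} \texttt{True};
\State for $1\leq l\leq n$, let $C_l$ be the $n$-fold Kronecker product with the companion matrix of $\pi_l$ in position $l$ and the identity of size $\deg\pi_{l'}$ in each position $l'\neq l$;
\State \Return whether $\rank A(C)=\rank A'(C)$;
\end{algorithmic}
\end{algorithm}

\begin{proposition}\label{prop:test}
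Algorithm~\ref{alg:same} is correct. If $A$ and $A'$ have at most $R$ rows and entries of degree less than an integer $\delta\geq2$, it uses $R\,\delta^{O(n^2+nm)}$ operations.
\end{proposition}

\begin{proof}
We always have $\ker A'(\ab)\subset\ker A(\ab)$. Call $\ab$ a \emph{witness} if this inclusion is strict, that is, if $\rank A(\ab)<\rank A'(\ab)$. The polynomial $Q$ is nonnegative, with rational coefficients and degree at most $4\delta$. It vanishes at $(\ab,\bb)$ exactly when $A(\ab)\bb=0$ and $\|A'(\ab)\bb\|=1$. Since $\bb$ can be rescaled, such a $\bb$ exists exactly when $\ab$ is a witness. By Lemma~\ref{lem:roots}, if there is a witness, then there is one in the finite grid
\[
\Gamma=\{\ab\in\C^n\mid\pi_1(a_1)=\dots=\pi_n(a_n)=0\}.
\]
Step~\ref{step:empty} handles the case $\Gamma=\emptyset$. Otherwise, each companion matrix is diagonalizable, because $\pi_l$ has simple roots. Tensor products of their eigenvectors form a common eigenbasis of $C_1,\dots,C_n$, whose joint eigenvalues are the points of $\Gamma$, once each. In this basis, after reordering rows and columns, $A(C)$ is block diagonal with blocks $A(\ab)$ for $\ab\in\Gamma$. The same holds for $A'$, so
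\[
\rank A'(C)-\rank A(C)=\sum_{\ab\in\Gamma}\big(\rank A'(\ab)-\rank A(\ab)\big).
\]
Every term is nonnegative. The sum is therefore zero exactly when $\Gamma$ contains no witness, which proves correctness.

Steps~\ref{step:Q} and~\ref{step:chi} cost $R\,\delta^{O(n+m)}$, using Euclid's algorithm for the squarefree parts. Each $\pi_l$ has degree $\delta^{O(n+m)}$, so $|\Gamma|\leq\delta^{O(n^2+nm)}$. The matrices $A(C)$ and $A'(C)$ have entries in $\Qi$ and size at most $R|\Gamma|\times m|\Gamma|$. Building them and finding their ranks by Gaussian elimination costs $R\,m^2\,\delta^{O(n)}|\Gamma|^3$, which is within the stated bound.
\end{proof}

\section{Generating polynomial invariants}\label{sec:generating}

\subsection{Loops with parametric initial values}

It remains to run the recursion \eqref{eq:A} until the test succeeds.

\begin{algorithm}[H]
\caption{\textsf{InvariantMatrix}}\label{alg:main}
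\begin{algorithmic}[1]
\Require $\gb=(g_1,\dots,g_m)$, $h$ and $F=(F_1,\dots,F_k)$, with rational coefficients.
\Ensure A matrix over $\Q[\xb]$ satisfying \eqref{eq:main}.
\State $j\gets0$;
\While{$\textsf{SameKernel}(A_j,A_{j+1})=\texttt{False}$}
\State $j\gets j+1$;
\EndWhile
\State \Return $A_j$;
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:main}
Let $\gb$, $h$ and $F_1,\dots,F_k$ have rational coefficients, and let $E$ be the span of $\gb$.
\begin{itemize}
\item[$(a)$] Algorithm~\ref{alg:main} stops after a finite number $N$ of iterations, and its output $A$ satisfies \eqref{eq:main}.
\item[$(b)$] Let $d,D\geq1$ be integers such that $d$ bounds the degrees of $\gb$, and $D$ bounds $1+\deg h$ and the degrees of $F_1,\dots,F_k$. Then the number of operations in $\Q$ is at most
\[
k^{N+1}\,\delta^{O(n^2+nm)},\qquad\text{where }\delta=(d+1)D^{N+1}.
\]
\item[$(c)$] The number $N$ and the set of rows of $A$ are the same as for the algorithms \textsf{ComputeMatrix} (when $k=1$) and \textsf{ComputeMatrixBranch} of \cite{BMP}.
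\end{itemize}
\end{theorem}

\begin{proof}
$(a)$ This follows from Propositions~\ref{prop:kernels} and~\ref{prop:test}, with $N$ the least index such that $K_N=K_{N+1}$.

\smallskip\noindent
$(b)$ Induction in \eqref{eq:A} shows that the entries of $A_j$ have degree less than $(d+1)D^j$. So all rows of $A_0,\dots,A_{N+1}$ have degree less than $\delta$, and lie in a $\Q$-vector space of dimension at most $m\delta^n$. For $j<N$ we have $K_j\neq K_{j+1}$, so the $\Q$-span of the rows grows strictly from $A_j$ to $A_{j+1}$. Hence $N\leq m\delta^n$. Each matrix has at most $R=(N+2)k^{N+1}$ rows, and each entry is computed in $\delta^{O(n)}$ operations by evaluation and interpolation. There are $N+1$ tests, each of cost $R\,\delta^{O(n^2+nm)}$. Since $m\leq\delta^m$, the bound follows.

\smallskip\noindent
$(c)$ The algorithms of \cite{BMP} start from $z\,\gb\yb$, with $z$ a new variable, and compose repeatedly with the maps $(F_p(\xb),\yb,zh(\xb))$. They stop when a further round would not shrink the common zero set in $\C^{n+m+1}$. They then set $z=1$ and return the coefficients of $\yb$. For a row $\mathbf{r}$ over $\Q[\xb]$, composition sends $z\,\mathbf{r}\yb$ to $zh\,(\mathbf{r}\circ F_p)\yb$. So after $j$ rounds their polynomials are the entries of $zA_j\yb$. These vanish exactly where $z=0$ or $\yb\in K_j(\xb)$. Their stopping condition is therefore $K_j=K_{j+1}$, and they return the rows of $A_N$.
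\end{proof}

\begin{remark}\label{rem:compare}
To compare $(b)$ with \eqref{eq:old}, take $k=1$ and put $D_0=\max\{d_F,s\,d_h\}$. We may choose $D\leq D_0+1$. If $N\geq1$ and $D_0\geq2$, then $\delta\leq(D_0^Nd)^5$, so $(b)$ implies \eqref{eq:old}. The same is true for affine loops without a guard when $d\geq2$, since then $\delta=d+1$. In general, when $N=0$ or $D_0\leq1$, the base in \eqref{eq:old} can equal $1$, and the formula has to be read with the shifts that occur in its derivation. That derivation uses a polynomial of degree $d+2$, a lifted map of degree $D$, and $N+1$ compositions. It gives $\delta^{O(n^2+m^2)}$, which $(b)$ implies in all cases.
\end{remark}

The proof of the theorem of \cite{BMP} is now complete. The conclusion of that paper proposes taking advantage of the linearity in $\yb$. In our setting this only requires a different polynomial $Q$.

\begin{proposition}\label{prop:m}
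With the hypotheses and notation of Theorem~\ref{thm:main}, the same matrix can also be computed in $k^{N+1}(m\delta)^{O(n^2)}$ operations.
\end{proposition}

\begin{proof}
In Algorithm~\ref{alg:same}, write $\det(\Id+T\,A(\xb)^*A(\xb))=\sum_{\rho=0}^mc_\rho T^\rho$, where $*$ is the conjugate transpose, and define $c'_\rho$ from $A'$ in the same way. These are polynomials in the real and imaginary parts of $\xb$. Their coefficients lie in $\Qi$ and their values are real, so their coefficients are rational. The value $c_\rho(\ab)$ is the $\rho$-th elementary symmetric function of $m$ nonnegative eigenvalues, of which exactly $\rank A(\ab)$ are positive. Thus $c_\rho(\ab)\geq0$, with equality exactly when $\rank A(\ab)<\rho$. With one more real variable $w$, replace Step~\ref{step:Q} by
\[
Q\gets\prod_{\rho=1}^m\big(c_\rho+(w\,c'_\rho-1)^2\big).
\]
Then $Q\geq0$, and $Q(\ab,w)=0$ for some $w$ exactly when $\rank A(\ab)<\rank A'(\ab)$. So the correctness proof of Proposition~\ref{prop:test} applies. The new $Q$ has $2n+1$ variables and degree at most $4m^2\delta$, and interpolation computes it in $R\,(m\delta)^{O(n)}$ operations. Hence $|\Gamma|\leq(m\delta)^{O(n^2)}$ and each test costs $R\,(m\delta)^{O(n^2)}$. We conclude as in Theorem~\ref{thm:main}$(b)$.
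\end{proof}

\subsection{Loops with a given initial value}

The computability statements for a fixed initial value \cite[Theorems 4.7, 4.16 and 4.21]{BMP} follow by evaluation.

\begin{corollary}
Given $\ab\in\Q^n$ and $\gb,h,F$ with rational coefficients, one can compute a basis of $I_{\mL(\ab,h,F),E}$. One can also decide whether a given $g\in\Q[\xb]$ is an invariant of $\mL(\ab,h,F)$.
\end{corollary}

\begin{proof}
Discard entries of $\gb$ until it is a basis of $E$, and compute $A$. By \eqref{eq:main}, the map $\bb\mapsto\gb\bb$ sends a basis of $\ker A(\ab)$ to a basis of $I_{\mL(\ab,h,F),E}$. For the second claim, compute $A$ for $\gb=(g)$ and check whether $A(\ab)=0$.
\end{proof}

\begin{remark}
The separate criterion \cite[Corollary 5.4]{BMP} needs none of the above, as shown in \cite[Proposition 7]{BMP2}. It says that, for $h\neq0$, the polynomial $f(\xb)-f(\ab)$ is an invariant for every $\ab$ if and only if $f\circ F_p=f$ for all $p$. Indeed, runs of length one force $h\cdot(f\circ F_p-f)=0$ in the domain $\C[\xb]$. Conversely, if $f\circ F_p=f$ for all $p$, then $f$ is constant along every run.
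\end{remark}

\section{Conclusion}

The invariants in $E$ are obtained from one matrix recursion and one rank test. Hilbert's basis theorem shows that the recursion stabilizes, and Lemma~\ref{lem:roots} reduces the detection of stabilization to a finite grid. The cost bound comes from the size of that grid.

The argument has some limits. It uses minimization over $\R$, so it does not carry over as written to positive characteristic. As in \cite{BMP}, the cost is expressed in terms of $N$, and we give no bound on $N$ in terms of the input. Finally, the test was chosen for the simplicity of its proof. We do not claim that its exponent is optimal, or that it competes in practice with Gr\"obner bases or with general decision procedures such as \cite{Ren}.

\end{document}
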